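\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[An elementary proof of the Abreu--Patil bounds]{An elementary proof of the
Abreu--Patil bounds for the average singular value of a complex Gaussian matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60B20; Secondary 15B52, 33C45}
\keywords{Complex Gaussian matrices, average singular value, Laguerre polynomials,
central binomial coefficients, Wallis integrals}

\begin{abstract}
Let $\Delta_d$ be the amount by which the expected average singular value of a
normalized square complex Gaussian matrix drops when the dimension passes from $d$
to $d+1$. Abreu and Patil proved upper and lower bounds for $\Delta_d$ for all
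$d\geq1$, using continuous dual Hahn polynomials and singularity analysis of a
hypergeometric function. We give a short elementary proof of the same bounds.
One shift of index in a finite sum yields both the known three-term recurrence and
a first-order recurrence. The latter removes the cancellation in $\Delta_d$, so that
the sharp constant can be computed from Wallis' integrals. The lower bound is then
deduced from the upper bound, and the Marchenko--Pastur limit $8/(3\pi)$ is obtained
along the way.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The average singular value and its decrement}

Consider a $d\times d$ matrix $G_d$ whose entries are independent, with density
$\pi^{-1}e^{-|z|^2}$ on $\mathbb C$, and denote its singular values by
$\sigma_j(G_d)$. Put $Y_0:=0$ and, for $d\geq1$,
\begin{equation*}
Y_d:=\mathbb E\sum_{j=1}^d\sigma_j(G_d),\qquad
\alpha_{\mathbb C}(d):=\frac{Y_d}{d^{3/2}},\qquad
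\Delta_d:=\alpha_{\mathbb C}(d)-\alpha_{\mathbb C}(d+1).
\end{equation*}
Thus $\alpha_{\mathbb C}(d)$ is the expected average singular value of
$G_d/\sqrt d$. Its square is the approximation ratio of the algorithm of Bandeira,
Kennedy, and Singer~\cite{BKS} for the little Grothendieck problem over the unitary
group. Their conjecture that $\Delta_d>0$ was first proved by
Hutn\'{\i}k~\cite{Hutnik1}.

\subsection{\texorpdfstring{Upper and lower bounds for $\Delta_d$}
{Upper and lower bounds for the decrement}}

Let $H_d:=1+\frac12+\dots+\frac1d$, let $\gamma$ be Euler's constant, and write
$\ell_d:=\log d+\gamma+6\log2$. Our purpose is to give a simpler proof of the main
theorem of Abreu and Patil.

\begin{theorem}[{\cite[Theorem~1]{AP}}]
\label{thm:main}
For all integers $d\geq1$,
\begin{equation}
0<\frac{\ell_d-10/3}{8\pi d^{3/2}(d+1)^{3/2}}
<\Delta_d
<\frac{H_d+6\log2-10/3}{8\pi d^{3/2}(d+1)^{3/2}}.
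\label{eq:main}
\end{equation}
\end{theorem}

The two numerators differ by $o(1)$, so a proof has to determine the constant
$6\log2-10/3$ exactly. This is the main difficulty: the constant appears at order
$d^{-3}$ in a difference of two quantities of order one.

\subsection{Two recurrences}

We carry out this cancellation by an exact identity. For integers $k,n\geq0$, set
\begin{equation*}
c_k:=\frac1{4^k}\binom{2k}{k}=\prod_{j=1}^k\Bigl(1-\frac1{2j}\Bigr),
\qquad
K_n:=\sum_{m=0}^n c_m^2\,c_{n-m}.
\end{equation*}

\begin{proposition}
\label{prop:rec}
For all integers $n\geq1$,
\begin{align}
Y_{n+1}-2Y_n+Y_{n-1}&=\frac{3}{4n^2}\,Y_n,
\label{eq:three-term}\\
(4n+5)Y_n-(4n-1)Y_{n+1}&=\frac{\sqrt\pi}{2}\,K_n.
\label{eq:first-order}
\end{align}
\end{proposition}

The recurrence \eqref{eq:three-term} is known~\cite{CMOS}; the simplification comes
from \eqref{eq:first-order}. The decrement $\Delta_n$ is a multiple of
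$(1+1/n)^{3/2}Y_n-Y_{n+1}$, and $(4n+5)/(4n-1)$ agrees with $(1+1/n)^{3/2}$ up to
an error of order $n^{-3}$. That error produces the term $-10/3$ in
\eqref{eq:main}. The rest of the numerator comes from the positive sum $K_n$, for
which the following estimate suffices.

\begin{lemma}
\label{lem:K}
As $n\to\infty$, we have $\pi^{3/2}\sqrt n\,K_n=H_n+6\log2+o(1)$.
\end{lemma}

\subsection{Related work}

Cunden, Mezzadri, O'Connell, and Simm~\cite{CMOS} obtain a general form of
\eqref{eq:three-term} by identifying Laguerre moments with continuous dual Hahn
polynomials. Hutn\'{\i}k's first proof of monotonicity rests on a different
relation, due to Abreu~\cite{Abreu}, which expresses the decrement through Laguerre
integrals. Proofs of monotonicity from \eqref{eq:three-term} are given by Baslingker
and Dan~\cite{BD}, Abreu and Patil~\cite{AP}, and Hutn\'{\i}k~\cite{Hutnik2}. All
three contain a form of the increment formula \eqref{eq:increment} below. The
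papers \cite{BD,Hutnik2} also treat other moments and shapes, and refer to
\cite{AP} for the sharp bounds.

From \cite{AP} we keep the convolution formula \eqref{eq:convolution}, the plan of
comparing the increments of the rescaled decrement with $1/n$ and
$\log\frac n{n-1}$, and the short comparison with $1/n$. The three substantial parts
of that proof are replaced as follows.
\begin{enumerate}
\item The continuous dual Hahn representation gives way to one shift of index, which
proves both identities of Proposition~\ref{prop:rec}.
\item In \cite[Section~3]{AP} the constant is found from the logarithmic connection
formula for ${}_2F_1$, a transfer theorem, expansions of Gamma quotients, and a
parity argument. Here it follows from \eqref{eq:first-order} and Lemma~\ref{lem:K}.
\item The lower bound in \cite{AP} needs a Gamma function estimate for
$\alpha_{\mathbb C}(d)$ and a coefficientwise comparison of two infinite series
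(Lemmas~5 and~6 there). Here it follows in a few lines from the upper bound.
\end{enumerate}
Apart from calculus, we use only the textbook formulas \eqref{eq:density} and
\eqref{eq:laguerre}. We do not reprove the expansions to all orders in
\cite[Theorem~4]{AP}, since Theorem~\ref{thm:main} no longer depends on them.

The series \eqref{eq:landau} is classical. Its value is equivalent to the constant
term in Watson's formula for the Landau constants~\cite{Watson}, and we include a
proof for completeness. The numbers $K_n=1,\frac34,\frac{41}{64},\dots$ also occur
as the normalized Ap\'ery-like numbers of Kimoto and Wakayama~\cite{KW}, although we
make no use of this.

\subsection{Outline of the paper}

Proposition~\ref{prop:rec} is proved in Section~\ref{sec:rec} and Lemma~\ref{lem:K}
in Section~\ref{sec:K}. Section~\ref{sec:main} combines them to prove
Theorem~\ref{thm:main}.

\section{Laguerre moments and the two recurrences}
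\label{sec:rec}

\subsection{Singular value density}

Let $L_k^{(a)}$ be the Laguerre polynomials, $L_k:=L_k^{(0)}$, and let
$(s)_m:=s(s+1)\cdots(s+m-1)$. The mean counting measure of the eigenvalues of
$G_nG_n^*$ has density $e^{-x}\sum_{j<n}L_j(x)^2$ on $(0,\infty)$
\cite[Chapters~3 and~5]{Forrester}. Hence
\begin{equation}
Y_{n+1}-Y_n=\int_0^\infty L_n(x)^2\,x^{1/2}e^{-x}\,dx,\qquad n\geq0.
\label{eq:density}
\end{equation}
We also need the connection and orthogonality formulas
\cite[18.18.18 and Table~18.3.1]{DLMF}
\begin{equation}
L_n=\sum_{m+k=n}\frac{(-1/2)_m}{m!}L_k^{(1/2)},\qquad
\int_0^\infty L_j^{(1/2)}L_k^{(1/2)}x^{1/2}e^{-x}\,dx
=\frac{\Gamma(k+3/2)}{k!}\,\delta_{jk}.
\label{eq:laguerre}
\end{equation}
Here and below, $m$ and $k$ are nonnegative integers. Since
$(-1/2)_m/m!=c_m/(1-2m)$ and $\Gamma(k+3/2)/k!=\frac{\sqrt\pi}2(2k+1)c_k$,
substituting \eqref{eq:laguerre} into \eqref{eq:density} gives
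\begin{equation}
Y_{n+1}-Y_n=\langle 2k+1\rangle_n,
\quad\text{where}\quad
\langle p\rangle_n:=\frac{\sqrt\pi}{2}\sum_{m+k=n}\frac{c_m^2\,c_k}{(2m-1)^2}\,p(m,k).
\label{eq:convolution}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:rec}}

Fix $n\geq1$. The argument uses only the rule
\begin{equation}
2k\,c_k=(2k-1)\,c_{k-1},\qquad k\geq1.
\label{eq:shift}
\end{equation}
By induction on $k$, it gives $\sum_{j<k}(2j+1)c_j=\frac23k(2k+1)c_k$. Summing
\eqref{eq:convolution} over the indices $0,\dots,n-1$ therefore yields the first of
the identities
\begin{equation}
Y_n=\tfrac23\langle k(2k+1)\rangle_n,\qquad
Y_{n+1}-2Y_n+Y_{n-1}=\langle1\rangle_n.
\label{eq:moments}
\end{equation}
The second holds because $Y_n-Y_{n-1}=\langle2k+1\rangle_{n-1}=\langle2k\rangle_n$,
again by \eqref{eq:shift}.

Now apply \eqref{eq:shift} to the index $k$ on the left and to the index $m$ on the
right to see that
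\begin{equation*}
\langle 2k(2m-1)^2\rangle_n
=\frac{\sqrt\pi}{2}\sum_{m+k=n-1}c_m^2\,(2k+1)c_k
=\langle 4m^2(2k+1)\rangle_n.
\end{equation*}
Thus $\langle P\rangle_n=0$, where $P:=2k-8km-4m^2$ is the difference of the two
polynomials. On the line $m+k=n$ we can write $P$ in two ways:
\begin{align*}
P&=2k(2k+1)-4n^2,\\
P&=4k(2k+1)-(4n-1)(2k+1)-(2m-1)^2.
\end{align*}
By \eqref{eq:convolution}, \eqref{eq:moments}, and the definition of $K_n$, the
equation $\langle P\rangle_n=0$ reads, respectively,
\begin{align*}
0&=3Y_n-4n^2(Y_{n+1}-2Y_n+Y_{n-1}),\\
0&=6Y_n-(4n-1)(Y_{n+1}-Y_n)-\tfrac{\sqrt\pi}{2}K_n.
\end{align*}
These are \eqref{eq:three-term} and \eqref{eq:first-order}. \qed

\section{Proof of Lemma~\ref{lem:K}}
\label{sec:K}

We replace $\pi c_m^2$ by $1/m$ and sum the errors $e_m:=1/m-\pi c_m^2$, $m\geq1$.
Wallis' integrals $I_j:=\int_0^{\pi/2}\sin^j\theta\,d\theta$ satisfy
\begin{equation*}
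2c_mI_{2m-1}=\frac1m,\qquad
2c_mI_{2m}=\pi c_m^2,\qquad
2c_mI_{2m+1}=\frac{2}{2m+1}.
\end{equation*}
Since $I_j$ is strictly decreasing, it follows that
\begin{equation}
0<e_m<\frac1{2m^2},\qquad \sqrt{\pi m}\,c_m=1+O(1/m).
\label{eq:wallis}
\end{equation}
Moreover, $e_m=2c_m(I_{2m-1}-I_{2m})$ and $\sum_{m\geq0}c_mz^m=(1-z)^{-1/2}$, so
monotone convergence gives
\begin{equation}
\begin{split}
\sum_{m=1}^\infty e_m
&=2\int_0^{\pi/2}\Bigl(\frac1{\cos\theta}-1\Bigr)\Bigl(\frac1{\sin\theta}-1\Bigr)d\theta\\
&=2\int_0^{\pi/2}\Bigl(1-\frac{2}{1+\sin\theta+\cos\theta}\Bigr)d\theta
=\pi-4\log2.
\end{split}
\label{eq:landau}
\end{equation}
In the last step, $u=\tan(\theta/2)$ turns $d\theta/(1+\sin\theta+\cos\theta)$ into
$du/(1+u)$.

Next, differentiate $(1-z)^{-s}=\sum_n(s)_nz^n/n!$ in $s$ at $s=1/2$. The
coefficients of $z^n$ give
\begin{equation*}
\sum_{m=1}^n\frac{c_{n-m}}{m}=c_n\sum_{j=0}^{n-1}\frac1{j+1/2}=c_n(2H_{2n}-H_n).
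\end{equation*}
Separating the term $m=0$ of $K_n$, we obtain
\begin{equation}
\frac{\pi K_n}{c_n}=\pi+2H_{2n}-H_n-\sum_{m=1}^ne_m\frac{c_{n-m}}{c_n}.
\label{eq:K-split}
\end{equation}
For fixed $m$, the ratio $c_{n-m}/c_n$ tends to $1$. It is also at most $1/c_m$ for
all $n\geq m$, because the factors $1-\frac1{2j}$ increase with $j$. As
$e_m/c_m=O(m^{-3/2})$ by \eqref{eq:wallis}, dominated convergence shows that the
last sum in \eqref{eq:K-split} tends to $\pi-4\log2$. Together with
$H_{2n}-H_n\to\log2$, this gives $\pi K_n/c_n=H_n+6\log2+o(1)$. Multiplying by
$\sqrt{\pi n}\,c_n=1+O(1/n)$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

Let $\kappa:=6\log2-10/3=0.825\ldots$; we shall use that $0<\kappa<1$. Put $W_0:=0$
and, for $n\geq1$,
\begin{equation*}
\beta_n:=\frac{3\pi}{8}\alpha_{\mathbb C}(n),\qquad
W_n:=8\pi n^{3/2}(n+1)^{3/2}\Delta_n.
\end{equation*}
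The first inequality in \eqref{eq:main} holds because $\gamma+\kappa>0$. The other
two state that
\begin{equation}
\log n+\gamma+\kappa<W_n<H_n+\kappa,\qquad n\geq1.
\label{eq:goal}
\end{equation}
We have $W_n=8\pi\{(n+1)^{3/2}Y_n-n^{3/2}Y_{n+1}\}$ for $n\geq0$, and
$8\pi n^{3/2}Y_n=\frac{64}3n^3\beta_n$ for $n\geq1$. Hence \eqref{eq:three-term}
gives, for $n\geq1$,
\begin{equation}
W_n-W_{n-1}
=8\pi Y_n\Bigl\{(n+1)^{3/2}+(n-1)^{3/2}-n^{3/2}\Bigl(2+\frac3{4n^2}\Bigr)\Bigr\}
=\frac{\beta_n\,\phi(1/n)}{n},
\label{eq:increment}
\end{equation}
where, for $0<t\leq1$,
\begin{equation*}
\phi(t):=\frac{64}{3t^4}\Bigl\{(1+t)^{3/2}+(1-t)^{3/2}-2-\frac34t^2\Bigr\}
=1+\frac{128}{3}\sum_{j=3}^\infty\binom{3/2}{2j}t^{2j-4}.
\end{equation*}
The binomial series converges at $t=1$ as well. Each $\binom{3/2}{2j}$ has an even
number of negative factors and is therefore positive, so
\begin{equation}
1<\phi(t)\leq1+(\phi(1)-1)\,t^2,\qquad 0<t\leq1.
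\label{eq:phi}
\end{equation}

\emph{Step 1: the constant.}
By \eqref{eq:increment}, $W_n>0$ for $n\geq1$. Thus $\beta_n$ decreases strictly to
some limit $\beta\geq0$. Then $n(W_n-W_{n-1})\to\beta$, and summation gives
$W_n/H_n\to\beta$.

On the other hand, eliminating $Y_{n+1}$ from $W_n$ by \eqref{eq:first-order} gives
\begin{equation*}
W_n=\frac{4n}{4n-1}\,\pi^{3/2}\sqrt n\,K_n
-\frac{64}{3}\,\beta_n\,n^3\Bigl\{\frac{4n+5}{4n-1}-\Bigl(1+\frac1n\Bigr)^{3/2}\Bigr\}.
\end{equation*}
Both terms in braces have expansions beginning with $1+\frac3{2n}+\frac3{8n^2}$, and
their coefficients of $n^{-3}$ are $\frac3{32}$ and $-\frac1{16}$. Since
$\frac{64}3\bigl(\frac3{32}+\frac1{16}\bigr)=\frac{10}3$, Lemma~\ref{lem:K} yields
\begin{equation*}
W_n=H_n+6\log2-\tfrac{10}{3}\beta+o(1).
\end{equation*}
In particular $W_n/H_n\to1$. Therefore $\beta=1$, that is,
$\alpha_{\mathbb C}(n)\to8/(3\pi)$, and
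\begin{equation}
W_n-H_n\to\kappa,\qquad W_n-\log n\to\gamma+\kappa.
\label{eq:limit}
\end{equation}

\emph{Step 2: the upper bound.}
Since $\beta_n>1$ and $\phi>1$, \eqref{eq:increment} gives $W_n-W_{n-1}>1/n$. Thus
$W_n-H_n$ increases strictly to $\kappa$, which proves the upper bound in
\eqref{eq:goal}.

\emph{Step 3: the lower bound.}
Step~2 implies $W_k<H_k+1\leq2k$ for all $k\geq1$. Consequently
\begin{equation*}
\beta_n-1=\frac3{64}\sum_{k=n}^\infty\frac{W_k}{k^{3/2}(k+1)^{3/2}}
<\frac3{32}\sum_{k=n}^\infty\frac1{k(k+1)}<\frac1{6n}.
\end{equation*}
Also $\phi(1)<\beta_1\phi(1)=W_1<2$, so $\phi(t)<1+t^2$ by \eqref{eq:phi}. Let
$n\geq2$ and $t:=1/n\leq\frac12$. Inserting these two estimates into
\eqref{eq:increment} and using $\frac23t^3\leq\frac13t^2$, we find
\begin{equation*}
W_n-W_{n-1}<t\Bigl(1+\frac t6\Bigr)(1+t^2)
\leq t+\frac{t^2}2+\frac{t^3}3+\frac{t^4}6
<-\log(1-t)=\log\frac n{n-1}.
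\end{equation*}
Hence the sequence $(W_n-\log n)_{n\geq1}$ is strictly decreasing. By
\eqref{eq:limit} its limit is $\gamma+\kappa$, which proves the lower bound in
\eqref{eq:goal} and completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{Abreu}
L.~D. Abreu,
\emph{A recurrence relation for the average singular value of a complex Gaussian
random matrix}, Complex Anal. Oper. Theory \textbf{20} (2026), no.~6, article 159.

\bibitem{AP}
L.~D. Abreu and P.~Patil,
\emph{Non-asymptotic bounds for the average singular value of a complex Gaussian
matrix}, arXiv:2609.07802 (2026).

\bibitem{BKS}
A.~S. Bandeira, C.~Kennedy, and A.~Singer,
\emph{Approximating the little Grothendieck problem over the orthogonal and unitary
groups}, Math. Program. \textbf{160} (2016), 433--475.

\bibitem{BD}
J.~Baslingker and B.~Dan,
\emph{On the monotonicity of average singular values of complex Gaussian random
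matrices}, arXiv:2608.27532 (2026).

\bibitem{CMOS}
F.~D. Cunden, F.~Mezzadri, N.~O'Connell, and N.~Simm,
\emph{Moments of random matrices and hypergeometric orthogonal polynomials},
Comm. Math. Phys. \textbf{369} (2019), 1091--1145.

\bibitem{Forrester}
P.~J. Forrester,
\emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.

\bibitem{Hutnik1}
O.~Hutn\'{\i}k,
\emph{The average singular value of a complex Gaussian random matrix strictly
decreases with dimension}, arXiv:2608.12147v1 (2026).

\bibitem{Hutnik2}
O.~Hutn\'{\i}k,
\emph{Dimension monotonicity in Laguerre ensembles I: Fractional moments and shape
transitions in the unitary case}, arXiv:2608.12147, revised version (2026).

\bibitem{KW}
K.~Kimoto and M.~Wakayama,
\emph{Ap\'ery-like numbers arising from special values of spectral zeta functions
for non-commutative harmonic oscillators}, Kyushu J. Math. \textbf{60} (2006),
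383--404.

\bibitem{DLMF}
\emph{NIST Digital Library of Mathematical Functions}, \url{https://dlmf.nist.gov}.

\bibitem{Watson}
G.~N. Watson,
\emph{The constants of Landau and Lebesgue}, Quart. J. Math. Oxford Ser.
\textbf{1} (1930), 310--318.

\end{thebibliography}

\end{document}
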